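# False Attractors of Minimum Energy Filtering on SE₃: A Tight Cubic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order minimum energy filter of Berger et al. estimates camera motion from perspective measurements of $n$ scene points. It was observed to converge exponentially from wrong initial values, and we determine how badly this can fail. For time-independent data, the largest possible number of exponentially stable false estimates, with all points in front of the camera, is $\Theta(n^3)$ for every choice of the filter weights. The lower bound holds with flow errors below any prescribed $\varepsilon>0$. It also holds for exact flow if points may be measured repeatedly. For exact flow without repetitions we obtain $\Omega(n^2\log n)$. These constructions use a field of view close to 180°. Within 90°, exact measurements of a flat wall already produce arbitrarily many false attractors. The same bounds count the non-degenerate local minima of the reprojection error in calibrated pose estimation.

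## 1 Introduction

Recursive filters estimate the motion of a camera by correcting the current estimate with each new frame. Berger et al. [1] derived such a filter from Mortensen's minimum energy principle. It keeps two non-linearities that classical filters linearize, the group $\mathrm{SE}_3$ and the perspective projection, and it accepts any number of measurements. Their experiments show exponential convergence from a wrong initial value. One may hope that accurate data or better weights make this convergence global.

In this article we show that they do not, and we measure the extent of the failure. Even for a camera at rest, $n$ almost exact measurements can create a number of false attractors proportional to $n^3$. This order cannot be exceeded. A better gain cannot remove these traps as long as it stays positive semidefinite.

**Related work.** The minimum energy filter goes back to Mortensen [3] and was transferred to Lie groups in [4]. The camera filter of [1] was extended in [2], and truncations of higher order are studied in [5]. Krener [6] proved convergence of the exact estimator for uniformly observable systems. That estimator minimizes the value function globally, so our examples do not conflict with his result.

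The attractors turn out to be local minima of the reprojection error. Such minima are known from visual servoing [7] and from the two-fold ambiguity of planar targets [8]. Colotti et al. [9] computed all of them for particular configurations of four and five points. Tests for global optimality are given in [10, 11].

For generic data, the number of *complex* critical points is cubic in $n$ for triangulation [12], and a cubic formula for uncalibrated resectioning is conjectured in [13]. A cubic upper bound is therefore to be expected. These counts give no lower bound on real minima in front of the camera, let alone for consistent data. We are not aware of an earlier lower bound of this kind for camera pose that grows with $n$.

**Contributions.** For time-independent data and arbitrary weights we prove:

- an upper bound $O(n^3)$ on the number of attractors;
- a matching lower bound, both for arbitrarily small flow errors and for exact but repeated measurements, when the field of view is unrestricted;
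- a lower bound $\Omega(n^2\log n)$ for exact measurements without repetitions, again with unrestricted field of view;
- an unbounded number of false attractors for exact measurements of a planar scene in a 90° field of view.

**Preliminaries.** For $E\in\mathrm{SE}_3$ and $X\in\mathbb R^3$ we write the camera coordinates of $X$ as
$$E^{-1}X=(p(X),\kappa(X))\in\mathbb R^2\times\mathbb R .$$
Thus $\kappa(X)$ is the depth and $h(E,X):=p(X)/\kappa(X)$ is the image. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbf i$ for the imaginary unit. The inner product $\langle y,z\rangle_Q=y^\top Qz$ is always the real one. We fix an orthonormal basis $B_1,\dots,B_6$ of $\mathfrak{se}_3$ and put $\operatorname{mat}(z)=\sum_i z_iB_i$.

Throughout, *minimum* means a critical point with positive definite Hessian. Minima persist under $C^2$-small perturbations.

## 2 Minimum Energy Filtering with Constant Data

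**Measurement model.** A *scene* is a finite list of measurements $(X_k,y_k)$. The point $X_k$ comes from the depth map, and $y_k\in\mathbb R^2$ is its pixel displaced by the optical flow. All points have positive depth for the true motion $E^\circ$, and
$$y_k=h(E^\circ,X_k)+\eta_k .$$
A measurement is *exact* if its error $\eta_k$ vanishes. A point may occur several times, which amounts to an integer weight. The data term is
$$F(E)=\frac12\sum_k\|h(E,X_k)-y_k\|_Q^2 \tag{1}$$
on the set $\mathcal D$ of poses with $\kappa(X_k)>0$ for all $k$. Here $Q\succ0$ is the upper left $2\times2$ block of the weight in [1], where the residuals have a vanishing third component.

**Filter equations.** Let $r_i(E)=\mathbf DF(E)[EB_i]$, and let $H(E)$ be the matrix of the Riemannian Hessian of $F$. For time-independent data, the filter of [1, Thm. 1] and [2, Cor. 1] has the intrinsic form
$$\dot E=-E\operatorname{mat}(P\,r(E)), \tag{2}$$
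$$\dot P=-\alpha P+S^{-1}-PH(E)P+\Gamma(P\,r(E),P). \tag{3}$$
Here $S\succ0$ weights the model error and $\alpha\ge0$ is the decay rate. The bilinear map $\Gamma$ collects the connection terms. Its form will not matter.

**Attractors.** A pose $\bar E\in\mathcal D$ is an *attractor* if $(\bar E,\bar P)$ is a locally exponentially stable equilibrium for some $\bar P\succ0$. We call it *false* if its optical axis makes an angle of more than 90° with the true one. This excludes slightly perturbed copies of $E^\circ$.

**Lemma 1.** *For all $S\succ0$ and $\alpha\ge0$, the attractors are exactly the minima of $F$ in $\mathcal D$.*

These minima also trap every other filter of the form (2) with $P(t)\succeq0$. Indeed, $\frac{d}{dt}F=-r^\top Pr\le0$, so the estimate cannot leave a small sublevel component around a minimum. This covers the extended Kalman filter, and truncations of any order while their gain stays positive semidefinite.

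## 3 Counting False Attractors

**Theorem 1.** *Let $Q\succ0$, $S\succ0$ and $\alpha\ge0$ be arbitrary.*

*(a) A scene with at most $n$ distinct points has at most $207360\,n^3$ attractors, whatever the errors and multiplicities.*

*Now let $n\ge9$, $\varepsilon>0$ and $E^\circ=I$, and let any scene be given, possibly empty. One can add measurements of at most $n$ new points, with no restriction on the field of view, in each of the following ways.*

*(b) Each new point is measured once, with error less than $\varepsilon$, and there are at least $2\lfloor (n-3)/6\rfloor^3$ false attractors.*

*(c) The new measurements are exact, some are repeated, and there are at least $2\lfloor (n-3)/6\rfloor^3$ false attractors.*

*(d) Each new point is measured once and exactly, and there are at least $\lfloor n/8\rfloor^2\lfloor\log_{100}(n/4)\rfloor$ false attractors.*

The multiplicities used in (c) are exponential in $n$.

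The failure is not a lack of observability. If the given scene is exact and determines the motion uniquely, so do the enlarged scenes in (c) and (d). Nor does it help to start at the identity, as is done in [1]. For a false attractor $\bar E$, replace every $X_k$ by $\bar E^{-1}X_k$ and every pose $E$ by $\bar E^{-1}E$. This preserves $F$ and moves $\bar E$ to the identity.

**Both non-linearities are needed.** If each residual is multiplied by its depth, the cost is quadratic in $E^{-1}$. Its number of minima is then bounded independently of $n$ (cf. [14]).

Suppose instead that $E^{-1}$ is replaced by an arbitrary $3\times4$ matrix $M$ with depths $\kappa_k>0$, and that the data are exact. On the segment from the true matrix ($s=0$) to $M$ ($s=1$), the $k$-th residual is
$$\frac{s\kappa_k}{(1-s)\kappa_k^\circ+s\kappa_k}$$
times its value at $M$. This factor has positive derivative, so every critical point has cost zero. This is an instance of the quasi-convexity used in [15].

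The proof of Theorem 1 is given at the end of this section. It rests on the following lemmas, which are proved in the appendix together with Lemma 1.

**Lemma 2.** *For a scene with $n$ distinct points, $F$ has at most $207360\,n^3$ non-degenerate critical points in $\mathcal D$.*

The exponent is three because the denominators in (1) depend on only three of the six pose parameters. For the lower bound we make $F$ oscillate independently in all three. The next lemma combines such oscillations.

**Lemma 3 (Separation of scales).** *Let $f_1(z_1)$, $f_2(\rho,z_1,z_2)$ and $f_3(\rho,z_1,z_2,z_3)$ be smooth near $\rho=0$, $z=\bar z$. Suppose that $\bar z_1$, $\bar z_2$, $\bar z_3$ are minima of*
$$f_1,\qquad f_2(0,\bar z_1,\cdot),\qquad f_3(0,\bar z_1,\bar z_2,\cdot),$$
*respectively. Then for small $\rho>0$ the function $f_1+\rho f_2+\rho^6f_3$ has a minimum that tends to $\bar z$ as $\rho\to0$. The same holds if $f_3$ and $z_3$ are absent.*

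**Lemma 4 (Oscillating functions).** *Let $m,l\ge1$, $q>0$, $\varepsilon>0$ and $g\in\mathbb R^2\setminus\{0\}$.*

1. *There are $c_1,\dots,c_{2m}\in\mathbb R$ such that $\varphi(x)=\sum_j c_j/(x+j)$ has at least $m$ minima in $(0,\infty)$.*
2. *For $\zeta_1,\dots,\zeta_N>0$ and $\eta_1,\dots,\eta_N\in\mathbb R^2$ put*
$$\omega(u)=\sum_k\frac1{(u+\zeta_k)^2},\qquad G(u)=g+\sum_k\frac{\eta_k}{u+\zeta_k},\qquad \Phi(u)=qu-\frac{\|G(u)\|_Q^2}{\omega(u)} .$$
*Then $\Phi$ has at least $l$ minima in $(0,\infty)$ for suitable parameters of each of the following kinds:*
   - *(b) $N=l+2$, the $\zeta_k$ are distinct, and $\|\eta_k\|<\varepsilon$;*
   - *(c) all $\eta_k=0$, and the $\zeta_k$ take $l+1$ values;*
   - *(d) all $\eta_k=0$, the $\zeta_k$ are distinct, and $N<2\cdot100^l$.*

### 3.1 Construction of the Scene

**Normalization.** Rotating all coordinate systems about their third axes, we may assume $Q=\operatorname{diag}(q_1,q_2)$ with $0<q_1\le q_2$. We write $q_1+\mathbf iq_2=qe^{\mathbf i\theta_0}$ with $q>0$. Rescaling space, we may assume that the given scene lies within distance $1/2$ of the origin. Neither step changes the number of minima.

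**Coordinates.** The false cameras will sit near $C=(0,0,1)$ and look roughly along $\nu_0=(0,1,-1)/\sqrt2$. For a unit vector $\nu$ near $\nu_0$, let $a$ be the normalized projection of $e_1$ onto $\nu^\perp$, and let $b=\nu\times a$. The poses with optical axis $\nu$ are given by
$$p(X)=e^{\mathbf i\theta}(a+\mathbf ib)^\top(X-C)+\tau,\qquad \kappa(X)=\nu^\top(X-C)+u . \tag{4}$$
Here $\theta$ is the roll angle and $T=(\tau,u)$ is the position of $C$ in the camera frame.

For $\nu=\nu_0$ and $T=0$, the plane $\kappa=0$ meets the plane $X_3=0$ in the line $L(s)=(s,-1,0)$. On this line $p(L(s))=e^{\mathbf i\theta}(s+\mathbf i\sqrt2)$. Consider
$$\chi(s):=-\big\langle(s,-1),\,e^{\mathbf i\theta_0}(s+\mathbf i\sqrt2)\big\rangle_Q
=-\frac{q_1^2s^2-(\sqrt2q_1q_2+q_2^2)s-\sqrt2q_1q_2}{q}.$$
This polynomial has two simple real zeros $s_1<0<s_2$. Put $\xi_i=\kappa(L(s_i))$ for $i=1,2$. The vectors $L(s_i)-C$ form a basis of $\nu_0^\perp$, so $(\xi_1-u,\xi_2-u)$ are local coordinates for $\nu$. Hence $(\theta,\xi,T)$ are smooth coordinates on $\mathrm{SE}_3$ near $(\theta_0,0,0)$.

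**Lemma 5.** *Let $W=(1,1,0)$, $w=(1,1)$ and $A(\theta,\xi,T)=-\langle w,p(W)\rangle_Q/\kappa(W)$. Then*
$$A(\theta,0,0)=-\frac q{\sqrt2}\cos(\theta-\theta_0),\qquad
\partial_TA(\theta_0,0,0)[\tau,u]=-\frac{\langle w,\tau\rangle_Q}{\sqrt2}+\frac{qu}2 .$$

**The new points.** Take $c_j,\zeta_k,\eta_k$ from Lemma 4 with $g=w/\sqrt2$. For small $\sigma,\rho>0$ put $s_{ij}=s_i+\sigma c_j/\chi'(s_i)$. We add three groups of points:

- one *anchor* $W+\rho^6e_3$, measured exactly;
- $4m$ *ridge points* $X_{ij}=L(s_{ij})+\sqrt2\,j\rho^2e_2+\sigma\rho^3e_3$, for $i=1,2$ and $j=1,\dots,2m$, measured exactly;
- $N$ *axial points* $Y_k=C+\rho^6\zeta_k\nu_0$, measured with errors $\eta_k$.

The idea is as follows. A point close to the plane $X_3=0$ has a very large exact measurement $y$, so its cost varies mainly through the cross term $-\langle y,h\rangle_Q$. For a ridge point this term has the sign of $\chi$. Points on both sides of a zero of $\chi$ therefore produce coefficients of both signs, although all weights are equal. The anchor fixes $\theta$, the ridge points create oscillations in $\xi_1$ and $\xi_2$, and the axial points create oscillations in $u$.

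*Proof of Theorem 1.* Part (a) follows from Lemmas 1 and 2. For the other parts we show that the scene above has at least $m^2l$ false attractors if first $\sigma$ and then $\rho$ is chosen small.

*Step 1: Expansion of the cost.* Substitute $\xi=\rho^2x$, and let $\ell_x$ be the affine function with $\ell_x(s_i)=x_i$. Since $\kappa$ is affine,
$$\kappa(X_{ij})=\rho^2k_{ij},\qquad k_{ij}=\ell_x(s_{ij})+\sqrt2\,j\,\nu^\top e_2+\sigma\rho\,\nu^\top e_3 .$$
At $\rho=0$, $T=0$ we have $k_{ij}=\ell_x(s_{ij})+j$. This is positive for $x$ in a given compact subset of $(0,\infty)^2$ once $\sigma$ is small. The measurement of $X_{ij}$ is $w_{ij}/(\sigma\rho^3)$, where $w_{ij}=(s_{ij},-1+\sqrt2j\rho^2)$. The measurement of the anchor is $w/\rho^6$.

Let $F_1$ be the cost of all non-axial points, including the given scene, minus the constants $\frac12\|y\|_Q^2$ of the anchor and the ridge points. Expanding the squares gives
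$$\rho^6F_1=A(\theta,0,T)+\rho B+\rho^2D,\qquad B=-\sum_{i,j}\frac{\langle w_{ij},p(X_{ij})\rangle_Q}{\sigma k_{ij}} . \tag{5}$$
Both $B$ and $D$ are smooth in $(\rho,\theta,x,T)$, including at $\rho=0$. The term $\rho^2D$ consists of three parts:

- the quadratic ridge terms $\frac{\rho^2}2\sum_{i,j}\|p(X_{ij})\|_Q^2/k_{ij}^2$;
- the change in $A$ caused by $\xi=\rho^2x$ and by lifting $W$ by $\rho^6e_3$;
- $\rho^6$ times the quadratic term of the anchor and the cost of the given scene.

The last part is smooth because $\kappa(0)=1/\sqrt2>1/2$ at $\xi=0$, $T=0$.

Now substitute $T=\rho^6\hat T$, where $\hat T=(\hat\tau,\hat u)$ and $\hat u>0$. By (4),
$$h(E,Y_k)=\frac{\zeta_ke^{\mathbf i\theta}(a+\mathbf ib)^\top\nu_0+\hat\tau}{\zeta_k\,\nu^\top\nu_0+\hat u}.$$
This is smooth in $(\rho,\theta,x,\hat T)$ and equals $\hat\tau/(\hat u+\zeta_k)$ at $\rho=0$. The measurement of $Y_k$ is smooth in $\rho$ and equals $\eta_k$ at $\rho=0$.

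Split (5) into its value at $T=0$ and a remainder. By Taylor's formula the remainder is $\rho^6$ times a smooth function, which equals $\partial_TA(\theta,0,0)[\hat T]$ at $\rho=0$. Adding the axial points, we obtain
$$\rho^6F=\text{const}+f_1(\theta)+\rho f_2(\rho,\theta,x)+\rho^6f_3(\rho,\theta,x,\hat T) \tag{6}$$
with smooth $f_1,f_2,f_3$. By Lemma 5,
$$f_1(\theta)=-\frac q{\sqrt2}\cos(\theta-\theta_0),$$
$$f_2(0,\theta_0,x)=\sum_{i,j}\frac{\chi(s_{ij})/\sigma}{\ell_x(s_{ij})+j},$$
$$f_3(0,\theta_0,x,\hat T)=\frac12\sum_k\Big\|\frac{\hat\tau}{\hat u+\zeta_k}-\eta_k\Big\|_Q^2-\langle g,\hat\tau\rangle_Q+\frac{q\hat u}2 .$$

*Step 2: Minima on each scale.* The function $f_1$ has a minimum at $\theta_0$.

As $\sigma\to0$ we have $\chi(s_{ij})/\sigma\to c_j$ and $\ell_x(s_{ij})\to x_i$. So $f_2(0,\theta_0,\cdot)$ converges to $\varphi(x_1)+\varphi(x_2)$ in $C^2$ on compact subsets of $(0,\infty)^2$. We fix $\sigma$ so small that $m^2$ minima of this limit persist.

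Completing the square gives
$$f_3(0,\theta_0,x,\hat T)=\frac{\omega(\hat u)}2\Big\|\hat\tau-\frac{G(\hat u)}{\omega(\hat u)}\Big\|_Q^2+\frac{\Phi(\hat u)}2+\text{const}.$$
This function does not depend on $x$ and has at least $l$ minima with $\hat u>0$.

By Lemma 3, the function (6) has at least $m^2l$ distinct minima for small $\rho>0$. For fixed $\rho$ our substitutions are diffeomorphisms, so these are minima of $F$.

At these minima the anchor has depth close to $\sqrt2$, the ridge points have depths $\rho^2k_{ij}>0$, and the axial points have depths $\rho^6(\hat u+\zeta_k+o(1))>0$. The given scene also has positive depth. So the minima lie in $\mathcal D$ and are attractors by Lemma 1. Their optical axes tend to $\nu_0$, which makes an angle of 135° with $e_3$, so they are false. All new points have a positive third coordinate, as required of a scene.

*Step 3: Counting.* For (b) and (c) take $m=\lfloor(n-3)/6\rfloor$ and $l=2m$. There are at most $1+4m+(l+2)\le n$ distinct new points, and $m^2l=2m^3$.

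For (d) take $m=\lfloor n/8\rfloor$ and $l=\lfloor\log_{100}(n/4)\rfloor$. We may assume $l\ge1$. There are at most $4m+2\cdot100^l\le n$ new points. ∎

## 4 A Planar Scene with Bounded Field of View

The scenes above contain points near the horizon of the true camera, and points that almost touch the false cameras. Neither feature is needed for an unbounded number of false attractors. Consider the disc
$$\mathcal W=\{(x,v,1):x^2+v^2\le1\}.$$
It is a piece of a wall at constant depth that fills a 90° field of view.

**Theorem 2.** *Let $Q\succ0$, $S\succ0$, $\alpha\ge0$, $E^\circ=I$ and $l\ge1$. There is an exact scene of $2l+5$ distinct points of $\mathcal W$, with suitable multiplicities, that has at least $l$ false attractors. There is also a finite exact scene in $\mathcal W$ without repetitions that has at least $l$ false attractors.*

The false cameras lie near $(0,0,2)$ and view the wall from the other side, with all depths close to 1.

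*Proof.* Normalize $Q$ as before. For $|s|<1$ put $c=\sqrt{1-s^2}$. Let $E_s$ be the rotation about the line $\{(0,v,1):v\in\mathbb R\}$ with
$$E_s^{-1}(x,v,1)=(-cx,\;v,\;1+sx).$$

*Step 1: A cancellation.* With $d=1+sx$, the residual of $(x,v,1)$ at $E_s$ is $-\frac xd\,(c+d,\;sv)$. Take the point on the ellipse $q_2v^2=q_1(1-x^2)$, which lies in $\mathcal W$. Since $(c+d)^2+s^2(1-x^2)=2d(1+c)$, its cost is
$$q_1x^2\,\frac{1+c}{1+sx}. \tag{7}$$

*Step 2: Minima along the curve.* Let $N=2l+2$ and $x_k=\cos\frac{k\pi}{N+1}$ for $k=1,\dots,N$. These numbers are non-zero because $N$ is even. They are the nodes of the Gauss quadrature for the density $\frac2\pi\sqrt{1-x^2}$, which has positive weights $\lambda_k$ and is exact up to degree $2N-1$. Moreover,
$$\frac2\pi\int_{-1}^1\frac{\sqrt{1-x^2}}{1+sx}\,dx=\frac2{1+c}.$$
Comparing Taylor coefficients in $s$ gives
$$(1+c)\sum_k\frac{\lambda_k}{1+sx_k}=2+O(s^{2N}).$$

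Let $\psi(z)=\prod_{i=1}^l(z-i)^2$, a polynomial of degree $N-2$ with $l$ minima. By partial fractions there are numbers $\mu_k=O(\delta)$ with
$$\sum_k\frac{\mu_k}{1+sx_k}=\frac{\delta^{N-1}\psi(s/\delta)}{\prod_k(1+sx_k)}.$$
Put $J(s)=(1+c)\sum_k(\lambda_k+\mu_k)/(1+sx_k)$. As $\delta\downarrow0$, the analytic functions $\delta^{1-N}(J(\delta z)-2)$ converge to $2\psi(z)$ locally uniformly in $z\in\mathbb C$. So for small $\delta$, the function $J$ has $l$ minima near $0$ and all $\lambda_k+\mu_k$ are positive.

Choose a point of the ellipse above each $x_k$ and give it the weight $(\lambda_k+\mu_k)/x_k^2$. By (7) the cost at $E_s$ is $q_1J(s)$. Approximating the weights by rationals and clearing denominators, we obtain integer multiplicities whose cost $F_1$ still has $l$ minima along the curve $E_s$.

*Step 3: Transversal directions.* Let $F_0$ be the cost of the three points $(0,v,1)$ with $v\in\{0,\pm\frac12\}$. It vanishes on the curve. There, the kernel of its Hessian consists of the infinitesimal rigid motions that give these points velocities of the form $\beta_v(0,v,1)$.

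Rigidity makes the component $v\beta_v$ along the line independent of $v$, and hence zero. So $\beta_{\pm1/2}=0$, and the motion is a rotation about the line. Thus the kernel is the tangent of the curve.

Choose local coordinates $(s,z)$ in which the curve is $z=0$. Give the three points the integer multiplicity $1/\rho$ and substitute $z=\rho\hat z$. Then
$$F=\rho^{-1}F_0+F_1=F_1(s,0)+\rho f_2(\rho,s,\hat z),$$
where $f_2$ is smooth and
$$f_2(0,s,\hat z)=\tfrac12\,\partial_z^2F_0(s,0)[\hat z,\hat z]+\partial_zF_1(s,0)[\hat z].$$
This is a strictly convex quadratic function of $\hat z$. For small $\rho$, Lemmas 3 and 1 give $l$ attractors near $E_0$. They are false because $E_0$ has optical axis $-e_3$.

Finally, move the copies of each point to distinct nearby points of $\mathcal W$ and measure them exactly. This is a $C^2$-small perturbation of $F$ near the minima, so they persist. ∎

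## 5 Conclusion

For constant data, the filter of [1] has $\Theta(n^3)$ false attractors in the worst case, for all weights and every positive bound on the flow error. Its exponential convergence therefore cannot be made global by changing the weights or by using another positive semidefinite gain. A global guarantee requires a restriction on the scene, a different residual, or an update that is not of this descent form.

These are worst-case results. They do not bound the sizes of the basins or describe typical scenes. For exact flow without repetitions, the maximal number of false attractors lies between the orders $n^2\log n$ and $n^3$, and we have not closed this gap. The exact order in a bounded field of view also remains open.

## Appendix: Proofs of Lemmas 1–5

*Proof (of Lemma 1).* At an equilibrium with $\bar P\succ0$, equation (2) gives $r(\bar E)=0$. Put $\bar H=H(\bar E)$. In the variables $E=\bar E\exp(\operatorname{mat}z)$ and $P=\bar P+Y$, the linearization is block triangular with diagonal blocks
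$$z\mapsto-\bar P\bar Hz,\qquad Y\mapsto-\alpha Y-\bar P\bar HY-Y\bar H\bar P .$$
An equilibrium is locally exponentially stable if and only if its linearization is Hurwitz [16, Cor. 4.3]. The eigenvalues $\lambda_i$ of $\bar P\bar H$ are those of $\bar P^{1/2}\bar H\bar P^{1/2}$. So exponential stability forces $\bar H\succ0$.

Conversely, let $\bar E$ be a minimum. By functional calculus, the equation
$$Z^2+\alpha Z=\bar H^{1/2}S^{-1}\bar H^{1/2}$$
has a solution $Z\succ0$. Then $\bar P=\bar H^{-1/2}Z\bar H^{-1/2}$ gives an equilibrium. The eigenvalues of its linearization have the form $-\lambda_i$ or $-\alpha-\lambda_i-\lambda_j$, and all of them are negative. ∎

*Proof (of Lemma 2).* Let $R_1(s)$ and $R_2(a_1,a_2)$ be the rotations given by the quaternions $1+s\mathbf k$ and $1+a_1\mathbf i+a_2\mathbf j$. The product of these quaternions is
$$1+(a_1-sa_2)\mathbf i+(a_2+sa_1)\mathbf j+s\mathbf k .$$
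Hence, with $\Delta=1+a_1^2+a_2^2$, the formula
$$E^{-1}X=R_1\big(R_2X+(\tau,u)/\Delta\big)$$
defines a chart that covers all poses with rotation angle different from $\pi$. After a generic rotation of space, any given finite set of critical points lies in this chart.

The entries of $\Delta R_2$ are quadratic in $(a_1,a_2)$. Therefore
$$h(E,X_k)=\frac{(1+\mathbf is)^2}{1+s^2}\cdot\frac{N_k+\tau}{K_k},$$
where $N_k$ and $K_k=\Delta\,\kappa(X_k)$ are polynomials of degree at most 2 in $(a_1,a_2,u)$. Let $\Pi$ be the product of the $K_k$ over the $n$ distinct points. Then
$$F=\frac{U}{(1+s^2)^2\,\Pi^2},$$
where the polynomial $U$ has degrees at most $(4n,4,2)$ in the three groups of variables $(a_1,a_2,u)$, $s$ and $\tau$.

Up to factors that do not vanish on $\mathcal D$, the six partial derivatives of $F$ are
$$\Pi\,\partial U-2U\,\partial\Pi\quad(\partial=\partial_{a_1},\partial_{a_2},\partial_u),\qquad (1+s^2)\partial_sU-4sU,\qquad \partial_{\tau_1}U,\qquad\partial_{\tau_2}U .$$
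All six have degrees at most $(6n,4,2)$, since the $s^5$ terms in the fourth cancel. A non-degenerate critical point is a non-singular, and hence isolated, complex zero of this system.

By the multihomogeneous Bézout theorem [17], six polynomials of degrees at most $(d_1,d_2,d_3)$ in groups of 3, 1 and 2 variables have at most $\frac{6!}{3!\,1!\,2!}\,d_1^3d_2d_3^2$ isolated common zeros. This gives $60\,(6n)^3\cdot4\cdot2^2=207360\,n^3$. ∎

*Proof (of Lemma 3).* Let $f=f_1+\rho f_2+\rho^6f_3$. The equations
$$\partial_{z_1}f=0,\qquad\rho^{-1}\partial_{z_2}f=0,\qquad\rho^{-6}\partial_{z_3}f=0$$
extend smoothly to $\rho=0$, where $\bar z$ solves them. Their Jacobian there is block triangular, and its diagonal blocks are the three positive definite Hessians. The implicit function theorem gives critical points $z(\rho)\to\bar z$.

Multiply the Hessian of $f$ at $z(\rho)$ on both sides by $\operatorname{diag}(I,\rho^{-1/2}I,\rho^{-3}I)$. The off-diagonal blocks become $O(\rho^{1/2})$, and the diagonal blocks tend to the same three matrices. So the Hessian is positive definite for small $\rho>0$. ∎

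*Proof (of Lemma 4).* Call a compact interval a *well* of a function if the function is smaller at some interior point than at both end points. We use the following fact.

(∗) Let $\phi,\psi$ be smooth on $(0,\infty)$, with $\psi'$ nowhere zero. If $\phi$ has $l$ wells with disjoint interiors, then $\phi+\delta\psi$ has at least $l$ minima for almost all small $\delta$.

Indeed, the wells persist. All critical points are non-degenerate when $-\delta$ is a regular value of $\phi'/\psi'$, and Sard's theorem applies.

*Part 1.* The function
$$-\frac{\prod_{i=1}^{2m-1}(x-i)}{\prod_{j=1}^{2m}(x+j)}$$
has a partial fraction expansion of the required form. It is negative on the $m$ intervals $(1,2),(3,4),\dots,(2m-1,\infty)$ and tends to zero at their ends. So it has $m$ wells. Apply (∗) with $\psi=1/(x+1)$.

*Part 2.* Multiplying all $\zeta_k$ and $\eta_k$ by $\mu>0$ turns $\Phi$ into a function $\Phi_\mu$ with
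$$\Phi_\mu(\mu u)=\mu^2\big(\Phi(u)+q(\mu^{-1}-1)u\big).$$
For $\mu$ near 1 this preserves each of the conditions (b)–(d). By (∗) it therefore suffices to construct $l$ wells with disjoint interiors.

(b) Define $\eta_1,\dots,\eta_{l+2}$ by
$$G_1(v):=\sum_{k=1}^{l+2}\frac{\eta_k}{v+k}=\delta\,\frac{\prod_{i=1}^{l+1}(v-i)}{\prod_{k=1}^{l+2}(v+k)}\;(1,0),$$
with $\delta>0$ so small that all $\|\eta_k\|<\varepsilon$. For $\zeta_k=\gamma k$ we have
$$\Phi(\gamma v)=q\gamma v-\frac{\|\gamma g+G_1(v)\|_Q^2}{\sum_k(v+k)^{-2}} .$$
The limit as $\gamma\to0$ vanishes at $v=1,\dots,l+1$ and is negative between these points. So for small $\gamma>0$ the intervals $[\gamma i,\gamma(i+1)]$, $1\le i\le l$, are wells.

(c) Let all $\eta_k=0$ and put $\gamma=2q/(9\|g\|_Q^2)$. For $j=0,\dots,l$, let $100^j$ of the $\zeta_k$ equal $\gamma\,100^j$. Then
$$\Phi(\gamma v)=q\gamma v\Big(1-\frac{2}{9\,\Sigma(v)}\Big),\qquad\Sigma(v)=\sum_{j=0}^l\frac{100^jv}{(v+100^j)^2}.$$
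For $0\le i\le l$, the term $j=i$ shows that $\Sigma(100^i)\ge\frac14>\frac29$. The $j$-th term is at most $\min(v/100^j,\,100^j/v)$, so
$$\Sigma(10\cdot100^i)\le2\,(10^{-1}+10^{-3}+\cdots)=\tfrac{20}{99}<\tfrac29 .$$
Thus $\Phi$ is positive at $\gamma\,100^i$ and negative at $10\gamma\,100^i$. The intervals $[\gamma\,100^i,\gamma\,100^{i+1}]$, $0\le i<l$, are wells.

(d) In (c) we have $N=\sum_{j\le l}100^j<2\cdot100^l$. The wells persist when the $\zeta_k$ are moved slightly to distinct values. ∎

*Proof (of Lemma 5).* Let $b_0=\nu_0\times e_1=(0,-1,-1)/\sqrt2$. Then $L(0)-C=\sqrt2\,b_0$ and $W-C=e_1+\sqrt2\,\nu_0$.

If $\xi=0$, the plane $\kappa=0$ contains the line $L$. Hence $\nu\perp e_1$, $a=e_1$, and for some small angle $\phi$,
$$\nu=\cos\phi\,\nu_0+\sin\phi\,b_0,\qquad b=\cos\phi\,b_0-\sin\phi\,\nu_0 .$$
The condition $\kappa(L(0))=0$ gives $u=-\sqrt2\sin\phi$. By (4),
$$p(W)=e^{\mathbf i\theta}(1+\mathbf iu)+\tau,\qquad\kappa(W)=u+\sqrt{2-u^2}.$$
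Since $\langle w,z\rangle_Q=q\operatorname{Re}(e^{-\mathbf i\theta_0}z)$, we obtain
$$A(\theta,0,T)=-\frac{q\cos(\theta-\theta_0)-qu\sin(\theta-\theta_0)+\langle w,\tau\rangle_Q}{u+\sqrt{2-u^2}} .$$
Both claims follow. ∎
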